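# QUASIDIFFERENTIABILITY OF CONTINUAL MAX-MIN FUNCTIONS WITH GENERIC DATA OF FINITE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## PREFACE

A maximum of quasidifferentiable functions over a continuum need not be quasidifferentiable, or even directionally differentiable. This paper shows that, for sufficiently smooth data, such behavior is exceptional.

We apply any finite sequence of maxima and minima over segments to a payoff $S(F(x,y))$. The mapping $F$ is of class $C^k$. The function $S$ is fixed, Lipschitz and semialgebraic, and grows at unit rate along some direction; it may be the identity or a finite max-min. There is a finite $k$, depending only on the dimensions and on $S$, with the following property. For an open dense set of $F$, the resulting function of $x$ is locally a Lipschitz semialgebraic function of finitely many $C^2$ functions. It is therefore a difference of convex functions, quasidifferentiable at every interior point of the parameter cube. Any $F$ of class $C^k$ is moved into this set by almost every polynomial perturbation of a fixed degree. The required smoothness must in general grow with the dimension of $x$.

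## 1. INTRODUCTION

Quasidifferential calculus [2] has exact rules for algebraic operations and for maxima and minima of finitely many functions. Demyanov and Zabrodin [1] examined the next operation, the maximum over a continuum. They found its directional derivative when the maximizers move at a bounded rate (their Condition 2), showed that their formula can fail without this condition, and observed that quasidifferentiability may be lost. A calculus that cannot be applied to its own output does not reach max-min problems with several stages.

Much of the work on this difficulty assumes special structure. Directional derivatives are known for a single maximum of a smooth function [3], and under convexity, second-order or saddle-type conditions [4,5]. Representations as a difference of convex functions (d.c. representations) are known for particular continual maxima, quadratic programs and distance functions [6–8].

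Another approach is to study generic data. Bryzgalova [9] classified generic maximum functions of few parameters, and Matov [10] studied generic maximum and minimax functions up to topological equivalence. The closest general result is due to Grigoriev [11]. It implies directional differentiability, for any number of stages, on a residual set of $C^\infty$ data.

We consider the function

$$f(x)=\operatorname*{op_1}_{y_1\in[0,1]}\cdots\operatorname*{op_N}_{y_N\in[0,1]}S(F(x,y_1,\dots,y_N)),\qquad x\in[0,1]^n, \tag{1}$$

where each $\operatorname{op}_i$ is max or min. The main step is a preparation theorem (Theorem 1). Outside a set of any prescribed codimension, sufficiently smooth data can be replaced by polynomial data, depending smoothly on them, without changing the value. It follows that (1) is d.c. for an open dense set of data of a fixed finite smoothness (Theorem 2). No convexity, uniqueness of solutions or second-order condition is assumed. Examples 1 and 2 and Theorem 3 show that the formula of [1] fails on an open set of data, and that neither genericity nor high smoothness can be omitted.

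## 2. AUXILIARY RESULTS

Let $E_q$ denote Euclidean $q$-space and let $I=[0,1]$. A semialgebraic set has *complexity at most* $D$ if it lies in a space of dimension at most $D$ and is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The complexity of a function is that of its graph. By the Tarski–Seidenberg theorem [12], a fixed first-order construction applied to sets of bounded complexity gives sets of bounded complexity.

A function $T:E_q\to E_1$ is called *admissible* if it is Lipschitz and semialgebraic and there is a vector $e$ such that

$$T(a+te)=T(a)+t\qquad\forall a\in E_q,\ t\in E_1. \tag{2}$$

The identity on $E_1$ and every finite max-min of coordinates are admissible. So is $a_0+T_0(a_1,\dots,a_{q-1})$ for any Lipschitz semialgebraic $T_0$. This includes the payoffs in both examples of [1].

Fix an admissible function $S$ on $E_m$ and the operations $\operatorname{op}_i$. On the separable Banach space $C_N^k=C^k(I^N;E_m)$ define

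$$V(\Phi)=\operatorname*{op_1}_{y_1\in I}\cdots\operatorname*{op_N}_{y_N\in I}S(\Phi(y)).$$

This functional is Lipschitz in the uniform norm. Let $\mathcal P_d\subset C_N^k$ consist of the polynomial mappings of degree at most $d$ in each variable.

A *chart of type* $(r,d,D)$ consists of an open set $\mathcal U\subset C_N^k$, a $C^r$ mapping $h:\mathcal U\to E_q$ and an admissible function $T$ of complexity at most $D$, such that

$$V(\Phi)=T(h(\Phi)),\qquad h'(\Phi)\mathcal P_d=E_q\qquad\forall\Phi\in\mathcal U. \tag{3}$$

A subset of $C_N^k$ is called *$(c,d)$-thin* if it is covered by countably many sets of the form

$$\{\Phi\mid \Psi(\Phi,t)\in A\text{ for some }t\text{ with }(\Phi,t)\in\mathcal O\}. \tag{4}$$

Here $\mathcal O$ is open in $C_N^k\times I^a$, the mapping $\Psi:\mathcal O\to E_b$ is $C^1$, its derivative in $\Phi$ maps $\mathcal P_d$ onto $E_b$ at every point, and $A\subset E_b$ is semialgebraic of codimension at least $a+c$. The number $c$ plays the role of a codimension.

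**Lemma 1.** *Let $B$ be $(c,d)$-thin and let $x\mapsto\Phi_x$ be a $C^1$ mapping of $I^n$ into $C_N^k$, where $n<c$. Then the set of $p\in\mathcal P_d$ such that $\Phi_x+p\in B$ for some $x$ has measure zero.*

*Proof.* Consider one set (4), and let $(x,t)$ range over one open face of $I^{n+a}$. The mapping $(p,x,t)\mapsto\Psi(\Phi_x+p,t)$ is a $C^1$ submersion. The preimage of $A$ is a finite union of $C^1$ manifolds of dimension at most $\dim\mathcal P_d+n-c$. Its projection to $\mathcal P_d$ therefore has measure zero. ∎

The next lemma is a finitely differentiable form of the division theorem. The proof follows Mather's method [13].

**Lemma 2.** *Let $J\subset I$ be a segment and let $\Lambda$ be an open ball in the affine space of real monic polynomials of degree $\nu\ge1$. Let $r\ge1$ and $l\ge\nu(r+3)+3$. Then for $\xi\in C^l(J)$ and $P\in\Lambda$ one can write*

$$\xi=PU+R\quad\text{on }J,$$

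*where $U\in C^1(J)$ and the polynomial $R$ of degree less than $\nu$ are $C^r$ functions of $(\xi,P)$.*

*Proof.* Extend $\xi$ to a $2\pi$-periodic $C^l$ function by a bounded linear operator. Then $\xi=\sum_j\xi_je^{ijy}$ with $|\xi_j|\le K\|\xi\|(1+|j|)^{-l}$. Fix $j$ and put $\delta=(1+|j|)^{-1}$. Choose $L$ so that $I$ and all roots of polynomials in $\operatorname{cl}\Lambda$ lie in the disc $|z|<L-1$.

Given $P_0\in\operatorname{cl}\Lambda$, choose $\eta\in[\delta,2\delta]$ so that the lines $\operatorname{Im}z=\pm\eta$ are at distance at least $\delta/(2\nu+2)$ from its roots. There is $\varepsilon>0$, independent of $j$ and $P_0$, such that $|P|\ge\varepsilon\delta^\nu$ on the boundary of the rectangle $|\operatorname{Re}z|\le L$, $|\operatorname{Im}z|\le\eta$ whenever $\|P-P_0\|\le\varepsilon\delta^\nu$. Cauchy's formula on this boundary gives

$$e^{ijy}=\frac{P(y)}{2\pi i}\oint\frac{e^{ijz}\,dz}{P(z)(z-y)}+\frac1{2\pi i}\oint\frac{e^{ijz}}{P(z)}\,\frac{P(z)-P(y)}{z-y}\,dz .$$

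The last term is a polynomial in $y$ of degree less than $\nu$. On the contour, $|e^{ijz}|\le e^2$ and $|z-y|\ge\delta$.

Combine these local divisions by a smooth partition of unity in $P$, built on a grid of mesh proportional to $\delta^\nu$. The resulting quotient and remainder have derivatives in $(y,P)$, up to order $r+2$, of size $O(\delta^{-\nu(r+3)-1})$.

Multiply by $\xi_j$, sum over $j$ and take real parts. The series converge by the choice of $l$. We obtain functions $U(y,P)$ and $R(y,P)$, linear in $\xi$, whose derivatives up to order $r+2$ are bounded by a multiple of $\|\xi\|$. This gives the asserted smoothness. ∎

For an admissible $T$ on $E_q$, put

$$Z(T)=\{(a,b)\in E_q\times E_q\mid T\text{ is not }C^1\text{ near }a,\text{ or }(\nabla T(a),b)=0\}.$$

By (2), $\nabla T$ never vanishes. Hence $Z(T)$ is a semialgebraic set of dimension less than $2q$. It is invariant under the shifts $(a,b)\mapsto(a+te,b)$. It lies in the zero set of a nonzero polynomial $\Delta$, whose degree is bounded in terms of the complexity of $T$.

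If $\gamma$ is a $C^1$ curve and $y$ is an interior local maximizer of $T\circ\gamma$, then $(\gamma(y),\gamma'(y))\in Z(T)$. Thus every local maximizer on $I$ is a zero of

$$\kappa_\gamma(y)=y(1-y)\,\Delta(\gamma(y),\gamma'(y)). \tag{5}$$

The order of such a zero is controlled by an argument of the kind used by Tougeron [14].

**Lemma 3.** *For any integers $D_1,c\ge1$ there is an integer $\mu\ge1$ with the following property. If $\Delta\ne0$ has degree at most $D_1$, then the $\mu$-jets at $0$ of curves satisfying $\Delta(\gamma,\gamma')=O(|y|^\mu)$ form an algebraic set of codimension at least $c+1$.*

*Proof.* Let $A_\nu$ be the set of $\nu$-jets for which the derivatives of $\Delta(\gamma,\gamma')$ of order less than $\nu$ vanish at $0$. Put $\nu'=D_1(\nu+2)+1$.

To any polynomial curve of degree at most $\nu$ we can add a term $y^{\nu+1}(u+yv)$ so that the new curve satisfies $\Delta(\gamma(1),\gamma'(1))\ne0$. Then $\Delta(\gamma,\gamma')$ is a nonzero polynomial of degree less than $\nu'$, so the $\nu'$-jet of $\gamma$ is not in $A_{\nu'}$.

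Thus $A_{\nu'}$ projects into $A_\nu$, and each fibre is a proper algebraic subset of the space of extensions of the given jet. Hence $\operatorname{codim}A_{\nu'}\ge\operatorname{codim}A_\nu+1$. Start with $\nu=0$ and repeat $c+1$ times. ∎

We now replace a curve by a polynomial curve without changing the maximum.

**Lemma 4.** *Let $T$ and $\Delta$ be as in (5), let $r,\mu\ge1$, and put $l=3\mu(r+3)+3$. Let $\gamma_0$ be a $C^l$ curve defined near $y_0$ in $I$. Suppose that $y_0$ is a strict local maximizer of $T\circ\gamma_0$, and that the zero of $\kappa_{\gamma_0}$ at $y_0$ has order $\nu\le\mu$.*

*Let $J$ be a sufficiently small segment that is a neighborhood of $y_0$ in $I$. Then there is a $C^r$ mapping $\pi$, from a neighborhood of $\gamma_0$ in $C^l(J;E_q)$ to the polynomial curves of degree less than $3\nu$, such that*

$$\max_{y\in J}T(\gamma(y))=\max_{y\in J}T(\pi(\gamma)(y)). \tag{6}$$

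*Moreover, $\pi'(\gamma_0)$ is the operation of taking the $(3\nu-1)$-jet at $y_0$, followed by a linear isomorphism.*

*Proof.* Note that $\nu\ge1$. Put $\rho=|y-y_0|$ and $Q_0=(y-y_0)^\nu$. Let $p_0$ be the Taylor polynomial of $\gamma_0$ at $y_0$ of degree less than $3\nu$.

*Choice of $J$.* For $\sigma\in[0,1]$ let $\gamma^\sigma=p_0+\sigma(\gamma_0-p_0)$. Uniformly in $\sigma$,

$$\kappa_{\gamma^\sigma}=\kappa_{\gamma_0}+O(\rho^{3\nu-1}).$$

Since $3\nu-1>\nu$, we can take $J$ so small that all the continuous functions $\kappa_{\gamma^\sigma}/Q_0$ have no zeros on $J$.

On each component of $J\setminus\{y_0\}$, the derivative of $T\circ\gamma^\sigma$ then exists, is nonzero, and is continuous in $(\sigma,y)$. Its sign is the same as for $\sigma=1$. Therefore $y_0$ is the only maximizer on $J$ of both $T\circ\gamma_0$ and $T\circ p_0$.

*Definition of $\pi$.* By Lemma 2, write $\kappa_\gamma=QU+R$ for monic $Q$ of degree $\nu$ near $Q_0$. We shall repeatedly use the fact that a polynomial of degree less than $j$ which is $O(\rho^j)$ is zero. It shows that at $(\gamma_0,Q_0)$ we have $R=0$, and the quotient $U_0=\kappa_{\gamma_0}/Q_0$ has no zeros.

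Denote variations by dots. Varying $Q$ alone gives

$$0=\dot QU_0+Q_0\dot U+\dot R.$$

If $\dot R=0$, then $\dot Q=O(\rho^\nu)$, so $\dot Q=0$. The derivative of $R$ in $Q$ is thus invertible. The implicit function theorem gives a $C^r$ mapping $\gamma\mapsto Q$ for which $R=0$. Dividing the components of $\gamma$ by $Q^3$, we obtain

$$\kappa_\gamma=QU,\qquad \gamma=Q^3W+p,\qquad\deg p<3\nu. \tag{7}$$

Here $Q,U,W,p$ are $C^r$ functions of $\gamma$, with $U$ and $W$ of class $C^1$ on $J$. Put $\pi(\gamma)=p$. Then $\pi(\gamma_0)=p_0$.

*Proof of (6).* By (7), $\gamma-p=Q^3W$ and $\gamma'-p'=Q^2(3Q'W+QW')$. Since $\Delta$ is a polynomial, it follows that $\kappa_p=Q\tilde U$, where $\tilde U\in C(J)$ depends continuously on $\gamma$. For $\gamma=\gamma_0$ neither $U$ nor $\tilde U$ has a zero on $J$. The same is therefore true for $\gamma$ near $\gamma_0$.

For such $\gamma$, the maximizers of $T\circ\gamma$ and $T\circ p$ on $J$ are close to $y_0$. They are thus local maximizers relative to $I$, and hence zeros of $\kappa_\gamma$ and $\kappa_p$, respectively. In both cases they are roots of $Q$. But $\gamma=p$ at every root of $Q$ in $J$. Each side of (6) is therefore at most the other.

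*The derivative.* Vary $\gamma$ at $\gamma_0$ in a direction $\zeta$. From (7),

$$\dot\kappa=\dot QU_0+O(\rho^\nu),\qquad \zeta=3Q_0^2\dot QW+\dot p+O(\rho^{3\nu}).$$

In particular, $\dot p=\zeta+O(\rho^{2\nu})$ for every $\zeta$. If $\zeta=O(\rho^{2\nu})$, then (5) gives $\dot\kappa=O(\rho^{2\nu-1})=O(\rho^\nu)$. In that case $\dot Q=0$ and $\dot p=\zeta+O(\rho^{3\nu})$.

These two statements show that $\dot p=0$ if and only if $\zeta=O(\rho^{3\nu})$. The space of $(3\nu-1)$-jets and the target of $\pi$ have equal dimension, which completes the proof. ∎

**Theorem 1.** *For any $N\ge0$ and $c\ge1$ there are integers $d$ and $D$, depending only on $N$, $c$ and the complexity of $S$, with the following property. For every $r\ge1$ there is $k_0$, depending only on these quantities and $r$, such that for $k\ge k_0$ the points of $C_N^k$ lying in no chart of type $(r,d,D)$ form a closed $(c,d)$-thin set.*

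*Proof.* We use induction on $N$. For $N=0$ the space is $E_m$, and we take $h$ to be the identity and $T=S$.

Let $N\ge1$. The negative of an admissible function is admissible, so we may assume that $\operatorname{op}_1=\max$. Write the variables as $(y,w)\in I\times I^{N-1}$ and put $\Phi_y=\Phi(y,\cdot)$. Then

$$V(\Phi)=\max_{y\in I}V_1(\Phi_y),$$

where $V_1$ is the value of the remaining operations.

*Choice of constants.* Apply the induction hypothesis to $V_1$ with $c+1$ in place of $c$. This gives $d'$ and $D'$, which do not depend on the smoothness required of the charts. Let $D_1\ge1$ bound the degree of $\Delta$ for admissible functions of complexity at most $D'$. Take $\mu$ from Lemma 3 and put

$$d=\max\{d',\,3\mu(c+2)\}.$$

Now fix $r$ and take $l$ from Lemma 4. Choose $k'$ so that charts of type $(l+r,d',D')$ cover $C_{N-1}^{k'}$ outside a $(c+1,d')$-thin set $B'$. By separability, countably many of them, $(\mathcal U_i,h_i,T_i)$, suffice. Fix a polynomial $\Delta_i$ for each. Let $k\ge k_0=k'+l$.

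*Curves associated with $\Phi$.* Where $\Phi_y\in\mathcal U_i$, put $\gamma_i(y)=h_i(\Phi_y)$. The mapping $\Phi\mapsto(y\mapsto\Phi_y)$ is bounded and linear into $C^l(I;C_{N-1}^{k'})$. Composition with a $C^{l+r}$ mapping is a $C^r$ operation on $C^l$ curves over a compact segment. Hence $\Phi\mapsto\gamma_i|_J$ is $C^r$ into $C^l(J)$ on the open set where $\Phi_y\in\mathcal U_i$ for all $y\in J$.

We need the following property.

(∗) *Take $s\le c+2$ distinct points $y_j$, a chart containing each $\Phi_{y_j}$, and an integer $\lambda\le3\mu$. Variations of $\Phi$ in $\mathcal P_d$ produce arbitrary simultaneous variations of the $(\lambda-1)$-jets of the corresponding curves at these points.*

Indeed, the variation $\theta(y)p(w)$, where $p$ has degree at most $d'$ in each variable, changes $\gamma_i$ by $\theta(y)h_i'(\Phi_y)p$. Fix $j$ and $\beta<\lambda$. Hermite interpolation gives $\theta$ of degree less than $s\lambda$ which has the same $(\lambda-1)$-jet as $(y-y_j)^\beta$ at $y_j$, and zero $(\lambda-1)$-jets at the other points. This variation leaves fixed the jets at the other points and the Taylor coefficients of order less than $\beta$ at $y_j$. By (3), it changes the coefficient of order $\beta$ arbitrarily. The system is triangular, so (∗) follows.

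*Three exceptional sets.* Let $B_1$ consist of those $\Phi$ for which $\Phi_y\in B'$ for some $y$. The mapping $(\Phi,y)\mapsto\Phi_y$ is $C^1$. Adding $y$ to the variables $t$ in (4) shows that $B_1$ is $(c,d)$-thin.

Let $B_2$ consist of those $\Phi$ for which some $\Delta_i(\gamma_i,\gamma_i')$ has a zero of order at least $\mu$. Take $\Psi(\Phi,y)$ to be the $\mu$-jet of $\gamma_i$ at $y$. Lemma 3 and (∗) show that $B_2$ is $(c,d)$-thin.

Let $B_3$ consist of those $\Phi\notin B_1$ for which $V_1(\Phi_y)$ has at least $s=c+1$ maximizers in $(0,1)$. Select $s$ of them and a chart at each, and label the charts by $j=1,\dots,s$. The 1-jets $(a_j,b_j)=(\gamma_j(y_j),\gamma_j'(y_j))$ satisfy

$$(a_j,b_j)\in Z(T_j),\qquad T_1(a_1)=\dots=T_s(a_s). \tag{8}$$

By (2) and shift invariance, $Z(T_j)$ is semialgebraically homeomorphic to the product of a line and its section $\{T_j(a_j)=0\}$. This section therefore has codimension at least 2 in the space of 1-jets. Since the common value in (8) is free, (8) has codimension at least $2s-1=s+c$.

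Take $\Psi(\Phi,y_1,\dots,y_s)$ to be the collection of these 1-jets. There are countably many choices of charts, so (∗) shows that $B_3$ is $(c,d)$-thin.

*Construction of a chart.* Let $\Phi^0\notin B_1\cup B_2\cup B_3$. The function $V_1(\Phi_y^0)$ has $s\le c+2$ maximizers $y_1,\dots,y_s$ in $I$. Choose a chart at each, again labelled by $j$. The corresponding function (5) has a zero of order at most $\mu$ at $y_j$. Lemma 4 provides segments $J_j$ and mappings $\pi_j$. Put

$$h(\Phi)=(\pi_1(\gamma_1),\dots,\pi_s(\gamma_s)),\qquad T(p_1,\dots,p_s)=\max_{j}\max_{y\in J_j}T_j(p_j(y)). \tag{9}$$

The mapping $h$ is $C^r$ near $\Phi^0$. For $\Phi$ near $\Phi^0$, all maximizers of $V_1(\Phi_y)$ lie in the union of the $J_j$. Hence $V=T\circ h$ by (6).

The function $T$ is Lipschitz and semialgebraic. It satisfies (2), with $e$ the collection of constant curves $e_j$. Its complexity has a bound $D$ depending only on $D'$, $\mu$ and $c$, and not on $r$.

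Finally, (∗) and the last assertion of Lemma 4 show that $h'(\Phi^0)$ maps $\mathcal P_d$ onto the target of $h$. This remains true near $\Phi^0$. Thus $\Phi^0$ lies in a chart of type $(r,d,D)$. The exceptional set is closed because charts are open. ∎

*Remark 1.* By (9), $T$ is the value of a game with finitely many moves, in which a player chooses one of several segments and then a point of it. The payoff is $S$ applied to polynomial data. The mapping $h$ supplies the coefficients.

*Remark 2.* Eliminating a variable by Weierstrass division and the Tarski–Seidenberg theorem is a standard method in analytic geometry; see Denef and van den Dries [15]. For a single maximum of a generic $C^\infty$ function, polynomial models also follow from the theory of versal unfoldings, as in [9]. That theory changes the variables $y$ so as to normalize the whole payoff. Lemma 4 preserves only the values at possible maximizers, and it can be repeated through any number of alternations.

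## 3. SEMIALGEBRAIC CASE

To pass from charts to quasidifferentials we need one fact about $T$. It serves as a tool, and no priority is claimed for it. We include a proof because we know of no published one.

Call a function on a subset of $E_q$ *$K$-d.c.* if it is the restriction of a difference of two $K$-Lipschitz convex functions on $E_q$. These functions form a convex set, which is closed under pointwise limits by the Arzelà–Ascoli theorem.

We shall use Pawłucki's decomposition theorem [16]. A bounded *regular $M$-cell* in $E_1$ is a bounded open interval. In $E_q$ it is a set

$$C=\{(u,t)\mid u\in B,\ a(u)<t<b(u)\}, \tag{10}$$

where $B$ is such a cell in $E_{q-1}$, and $a<b$ are semialgebraic $C^1$ functions whose partial derivatives are bounded by $M$. Any two points of a cell can be joined in it by a path whose length is at most a constant, depending on $M$ and $q$, times their distance.

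The theorem states that a bounded open semialgebraic set is, up to a nowhere dense set, a finite union of sets each of which is a regular $M$-cell after a *permutation* of the coordinates. The constant $M$ depends only on $q$. The theorem holds over every real closed field, so the usual compactness argument bounds the number and complexity of the cells in terms of the complexity of the set.

**Lemma 5.** *An $L$-Lipschitz semialgebraic function $T$ on $E_q$ is $KL$-d.c. on every ball, where $K$ depends only on the complexity of $T$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Let $L=1$. Below, "bounded" means bounded in terms of the complexity of $T$.

*Decomposition.* A nonzero quadratic form has a constant strict sign on some open cone, and this cone contains a basis. By compactness, there are finitely many bases of unit vectors and a number $\varepsilon>0$ such that every quadratic form $H$ satisfies

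$$\sigma H(e_i,e_i)\ge\varepsilon\|H\|\qquad\forall i \tag{11}$$

for one of these bases and one sign $\sigma$.

The function $T$ is $C^2$ outside a closed nowhere dense semialgebraic set. Up to a nowhere dense set, the ball is thus a union of boundedly many open sets, on each of which either the Hessian of $T$ is zero, or it is nonzero and satisfies (11) with a fixed basis and sign. Apply Pawłucki's theorem to each set, in the corresponding basis.

*One cell.* If the Hessian is zero on a cell, then $T$ is affine there. Otherwise, after changing the sign of $T$ if necessary, we have a cell (10) on which $T_{tt}>0$ and $\|\nabla_uT_t\|/T_{tt}$ is bounded. For $s\in[-1,1]$ put

$$\tau_s(u)=a(u)+\operatorname{length}\{t\in(a(u),b(u))\mid T_t(u,t)\le s\}.$$

Since $T_t$ is continuous and strictly increasing in $t$, the function $\tau_s$ is continuous and semialgebraic, of bounded complexity. Where $a<\tau_s<b$, its gradient is $-\nabla_uT_t/T_{tt}$. Elsewhere it equals $a$ or $b$. It therefore has a bounded local Lipschitz constant and, by the path property, a bounded Lipschitz constant on $B$.

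Since $|T_t|\le1$, Fubini's theorem gives on $C$

$$T(u,t)=T(u,a(u))-(t-a(u))+\int_{-1}^1\max\{0,\,t-\tau_s(u)\}\,ds. \tag{12}$$

The functions $a$, $T(\cdot,a(\cdot))$ and $\tau_s$ extend to $E_{q-1}$ by McShane's formula, with bounded complexity and Lipschitz constants. By induction they are d.c. on $B$ with a bounded constant. If $\tau_s=\alpha_s-\beta_s$ with $\alpha_s,\beta_s$ convex, the integrand in (12) equals $\max\{\alpha_s,t+\beta_s\}-\alpha_s$. The integrand is monotone in $s$, so its Riemann sums converge pointwise. Thus $T$ is d.c. on $C$ with a bounded constant.

*Gluing.* This step is the mixing lemma of Veselý and Zajíček [17], with its constant recorded. We have boundedly many functions $T_i=\alpha_i-\beta_i$ on $E_q$, where $\alpha_i,\beta_i$ are convex with bounded Lipschitz constants. By continuity, $T$ equals one of them at every point of the ball. Put $\theta_i=\alpha_i+\beta_i$ and

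$$\Theta=\sum_i\theta_i+\sum_{i<j}\bigl(|T_i-T_j|+\theta_i+\theta_j\bigr).$$

Each summand is convex.

Fix an interior point $z$ of the ball. Let $A=\{j\mid T_j(z)=T(z)\}$ and take $i\in A$. Near $z$,

$$T\ge T_i-\sum_{j\in A}|T_i-T_j|,$$

with equality at $z$. The right-hand side becomes convex when $\Theta$ is added. So the continuous function $T+\Theta$ has a local affine support at every interior point, and is convex. It extends to a convex function on $E_q$ with the same Lipschitz constant. Now write $T=(T+\Theta)-\Theta$. ∎

## 4. GENERIC CASE

We return to the function (1). Elements of $\mathcal P_d$ are regarded as mappings on $I^n\times I^N$ that do not depend on $x$.

**Theorem 2.** *Let $S$ be admissible and let $r\ge2$. There are integers $k$ and $d$, depending only on $n$, $N$, $r$ and the complexity of $S$, and an open dense set $\mathcal R\subset C^k(I^n\times I^N;E_m)$ with the following properties.*

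*(a) For every $F$ of class $C^k$, we have $F+p\in\mathcal R$ for all $p\in\mathcal P_d$ outside a closed set of measure zero.*

*(b) If $F\in\mathcal R$, then near every point of $I^n$*

$$f(x)=T(H(x)), \tag{13}$$

*where $T$ is Lipschitz and semialgebraic and $H$ is a $C^r$ mapping into a finite-dimensional space.*

*(c) If $F\in\mathcal R$, then $f$ is a difference of two Lipschitz convex functions on $I^n$. At every interior point $x$ it is quasidifferentiable, and its derivative is semialgebraic in the direction $g$:*

$$\frac{\partial f(x)}{\partial g}=\max_{v\in\underline\partial f(x)}(v,g)+\min_{w\in\overline\partial f(x)}(w,g). \tag{14}$$

*If $T=T_1-T_2$ near $H(x)$ with $T_1,T_2$ convex, one can take*

$$\underline\partial f(x)=H'(x)^*\,\partial T_1(H(x)),\qquad\overline\partial f(x)=-H'(x)^*\,\partial T_2(H(x)).$$

*Proof.* Apply Theorem 1 with $c=n+1$, and let $B\subset C_N^{k_0}$ be the closed exceptional set. Put $k=k_0+r$. Then $x\mapsto F(x,\cdot)$ is a $C^r$ mapping into $C_N^{k_0}$. Define

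$$\mathcal R=\{F\mid F(x,\cdot)\notin B\quad\forall x\in I^n\}.$$

This set is open because $I^n$ is compact. Lemma 1 gives (a), and hence density. A chart containing $F(x_0,\cdot)$ gives (13) near $x_0$, with $H(x)=h(F(x,\cdot))$.

To prove (c), extend $F$ in the variable $x$ to a slightly larger open cube, on which $F(x,\cdot)$ still avoids $B$. By Lemma 5, locally $T=T_1-T_2$ with $T_i$ convex and Lipschitz. Each $T_i\circ H$ is a supremum of functions $(v,H(x))+\text{const}$ with $v$ bounded. Since $H$ is $C^2$, it becomes convex near a given point when a large multiple of $\|x\|^2$ is added. Thus $f$ is locally d.c.

By Hartman's theorem [18], a locally d.c. function on an open convex subset of $E_n$ is d.c. on that set. Its convex components are Lipschitz on the compact set $I^n$.

Since $T$ is Lipschitz, $\partial f(x)/\partial g$ is the derivative of $T$ at $H(x)$ in the direction $H'(x)g$. This is semialgebraic in $g$. The formula for the directional derivative of a convex function then gives (14). ∎

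Feasible sets depending on $x$, as in [1], can be included.

**Corollary.** *Let $S$ be admissible and let*

$$f(x)=\max_{y\in G(x)}S(F(x,y)),\qquad G(x)=\{y\in I^N\mid\psi_i(x,y)\le0,\ i=1,\dots,s\}.$$

*Suppose that $G(x)\ne\emptyset$ for all $x\in I^n$. Suppose also that for every $y\in G(x)$ there is $\bar y\in I^N$ with*

$$\psi_i(x,y)+(\nabla_y\psi_i(x,y),\bar y-y)<0\qquad\forall i.$$

*For $r\ge2$ there are $k$ and $d$, depending only on $n,N,s,r$ and the complexity of $S$, with the following property. If $(F,\psi)$ is $C^k$, then $f$ has the properties stated in (b) and (c) after almost every sufficiently small perturbation of $(F,\psi)$ by polynomials in $y$ of degree at most $d$ in each variable.*

*Proof.* Under this constraint qualification, Robinson's stability theorem [19] gives the estimate

$$\operatorname{dist}(y,G(x))\le K\max\{0,\psi_1(x,y),\dots,\psi_s(x,y)\}$$

near every feasible pair $(x,y)$, uniformly under $C^1$-small changes of $\psi$. By compactness it holds on $I^n\times I^N$ with a single constant. Hence, for a large fixed $K_1$ and all nearby data, $f$ is the maximum over $I^N$ of $S(F)-K_1\max\{0,\psi_1,\dots,\psi_s\}$. This is an admissible function of $(F,\psi)$ whose complexity has a bound independent of $K_1$. Apply Theorem 2. ∎

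*Remark 3.* Grigoriev [11] proved that a residual set of $C^\infty$ functions, restricted to cubes, generate o-minimal structures. For such data (1) is directionally differentiable, since bounded definable difference quotients have one-sided limits. His set is defined by infinitely many transversality conditions of unbounded order. Theorem 2 uses finitely many derivatives, holds on an open set, and yields both the representation (13) and quasidifferentiability. By (a), the set $\mathcal R$ is also prevalent in the sense of [20].

In the examples we use the segment $[-1,1]$ in place of $I$.

**Example 1.** Theorem 2 cannot be obtained by showing that Condition 2 of [1] holds generically. Let $n=3$ and

$$f(x)=\max_y\min\{F_1,F_2\},\qquad F_1=y^2-x_1+x_2y,\qquad F_2=-2y^2+x_1+x_3y.$$

Replace $F$ by any mapping sufficiently close to it in $C^2$. By the inverse function theorem, there is $x_0$ near $0$ such that $F_1=F_2$ and $\partial_yF_1=\partial_yF_2=0$ at $(x_0,0)$. Since $F_2$ is strictly concave in $y$, the only maximizer at $x_0$ is $y=0$.

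Take $g=(1,0,0)$. Put $\alpha_i=\partial_{x_1}F_i(x_0,0)$ and $A_i=\tfrac12\partial_y^2F_i(x_0,0)$. Formula (12) of [1] gives $\min\{\alpha_1,\alpha_2\}$, which is close to $-1$. But the maximizers at $x_0+tg$ satisfy $y^2=O(t)$, and the substitution $y^2=st$ gives

$$\frac{\partial f(x_0)}{\partial g}=\max_{s\ge0}\min\{\alpha_1+A_1s,\ \alpha_2+A_2s\}.$$

This is close to $-1/3$. So that formula, and with it Condition 2, fails on an open set of data. Square-root motion of this kind is familiar in nonlinear programming [4].

**Example 2.** Genericity cannot be omitted, even for $C^\infty$ data. For $\varepsilon>0$ put

$$\omega(s)=\tfrac12s\sin\ln s,\qquad P(y)=\varepsilon e^{-1/y^2},\qquad\omega(0)=P(0)=0.$$

The functions $P$ and $\omega\circ P$ are $C^\infty$, and their $C^k$ norms are $O(\varepsilon)$ for each $k$. The Lipschitz constant of $\omega$ on $[0,\infty)$ is less than 1. Hence, for small $x\ge0$,

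$$\max_y\min_z\,[\omega(P(y))+z(P(y)-x)]=\max_y\,[\omega(P(y))-|P(y)-x|]=\omega(x). \tag{15}$$

This function has no right derivative at $0$.

When the smoothness is low compared with the number of parameters, this behavior is dense in an open set of data.

**Theorem 3.** *Let $k\ge1$ and $n\ge2k+4$, and let*

$$f(x)=\max_{y\in[-1,1]}\min_{1\le i\le4}F_i(x,y),\qquad x\in[-1,1]^n.$$

*There is a nonempty open set $\mathcal W$ of $C^k$ mappings $F$ with the following properties. For a dense subset of $\mathcal W$, the function $f$ fails to be directionally differentiable at some interior point. For a residual subset of $\mathcal W$, it is not a difference of Lipschitz convex functions.*

*Proof.* Denote $2k+4$ of the coordinates of $x$ by $a_0,\dots,a_k,b_0,\dots,b_k,u,v$. Any others will be kept at zero. Let $\mathcal W$ be a small $C^k$ ball with center

$$\Bigl(\sum_{j=0}^ka_jy^j,\quad\sum_{j=0}^kb_jy^j,\quad u+y,\quad v-y\Bigr).$$

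Take $F\in\mathcal W$ and a small $\delta>0$. Associate with $x$ the Taylor coefficients of $F_1(x,\cdot)$ and $F_2(x,\cdot)$ at $0$ up to order $k$, together with $F_3(x,-\delta)$ and $F_4(x,\delta)$. This continuous mapping differs from the identity by less than $1/2$ in each coordinate. By Brouwer's theorem it vanishes at an interior point $x_\delta$.

Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Keep $F_3$ and $F_4$, and replace $F_1$ and $F_2$ by

$$\tilde F_1=F_1-\chi(y/\delta)F_1(x_\delta,y)+\omega(P(y))+P(y),$$

$$\tilde F_2=F_2-\chi(y/\delta)F_2(x_\delta,y)+\omega(P(y))-P(y).$$

The $k$-jets of $F_1(x_\delta,\cdot)$ and $F_2(x_\delta,\cdot)$ vanish at $0$, and the derivatives of $F$ of order $k$ are uniformly continuous. The change therefore tends to zero in $C^k$ as $\delta,\varepsilon\to0$.

Consider the new problem at $x_\delta$. Since $F_3$ increases and $F_4$ decreases in $y$, their minimum is negative for $|y|>\delta$ and positive at $0$. For $|y|\le\delta$ we have $\min\{\tilde F_1,\tilde F_2\}=\omega(P)-P$, which is negative except at $0$. So $y=0$ is the only maximizer, and the value is zero.

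The $x$-gradients of $F_1$ and $F_2$ at $(x_\delta,0)$ are close to two different coordinate vectors. Choose a direction $g$ on which they take the values $-1$ and $1$. As $t\to+0$ and $y\to0$, the payoff at $(x_\delta+tg,y)$ is

$$\omega(P(y))-|P(y)-t|+o(t).$$

Both the maximizers and the solutions of $P(y)=t$ tend to $0$. By (15), the new value function equals $\omega(t)+o(t)$ at $x_\delta+tg$. It has no derivative in the direction $g$, which proves the first assertion.

For each integer $K$, the set of $F$ for which $f$ is $K$-d.c. is closed. By the first assertion it has no interior point in $\mathcal W$. The second assertion follows. ∎

*Remark 4.* Theorem 3 shows that the smoothness in Theorem 2 must exceed $(n-4)/2$ already for one maximum of a minimum of four functions. The value of $k$ given by our proof involves repeated quantifier elimination and is far larger. We have not determined the least possible $k$.
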